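\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\allowdisplaybreaks

\title{Exploration Has No Value in Weakest Link Team Formation\\ When Good Workers Are Common}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform repeatedly splits a large pool of workers into pairs. Each worker is independently good with probability $p$, and a pair succeeds only if both members are good. Should workers who have proved good be kept together, or be used to test the others? Johari, Kamble, Krishnaswamy and Li showed that the best policy that keeps them together has regret $\frac34(1-p)$ per worker, that testing does better for $p<1/3$, and that its relative advantage tends to zero as $p\to1$. Their bounds do not determine the optimal regret for any $p\in(0,1)$.

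We prove that there is a constant $p_0<1$ such that, for every $p\ge p_0$, the optimal regret over all policies is exactly $\frac34(1-p)$ in the large-pool limit. In this range, any policy that finds a positive fraction of the good workers by testing is strictly suboptimal. We also show that testing strictly helps for every $p<(1+\sqrt{17})/8\approx0.64$, and we improve the general lower bound at every $p$.
\end{abstract}

\section{Introduction}

When a job is done by a team, the client usually rates the job and not the individual workers. A labor platform that assembles such teams must therefore infer who is good from the outcomes of overlapping teams. This is costly when one weak member is enough to spoil a job, since each experiment risks wasting a good worker on a bad partner.

Johari, Kamble, Krishnaswamy and Li \cite{JKKL} captured this problem in their \emph{Weakest Link} model. Each of $N$ workers is high with probability $p$ and low with probability $q=1-p$. The workers are paired in every round, and a pair succeeds if both members are high. Once a pair has succeeded, the platform can keep its members among the proven workers (exploit), or match them with workers of unknown type, whose types are then revealed at once (explore). A policy that always exploits is called \emph{non-learning}.

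They showed that the best non-learning policy, Exponential Cliques, has regret $\frac34q$ per worker as $N\to\infty$. For unrestricted policies they proved the lower bound
\begin{equation}\label{eq:old}
\frac{pq(1+2p)}{2(1+p)}=\frac34q-\frac{q^2(3+4p)}{4(1+p)},
\end{equation}
and they showed that exploration helps when $p<1/3$. So Exponential Cliques is optimal in ratio as $p\to1$, but their results leave open whether exploration helps at every fixed $p$. We show that it does not. Write $R(p)$ for the limit of the optimal regret per worker, whose existence we also prove.

\emph{Large $p$.} Our main result, Theorem~\ref{thm:main}, is that there is an absolute constant $p_0<1$ with
\[
R(p)=\tfrac34(1-p)\qquad\text{for all }p\in[p_0,1).
\]
The lower bound covers all policies, including randomized ones, with no condition on how long they take to learn. Moreover, each high worker found by exploration adds at least a fixed amount to the total regret.

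\emph{Smaller $p$.} We show that $R(p)<\frac34q$ for all $p<(1+\sqrt{17})/8$. We also prove that $R(p)\ge\frac7{12}q$ for all $p$, whereas \eqref{eq:old} tends to zero with $p$. For $p\ge1/3$ we improve \eqref{eq:old} by a factor $1/p$.

\emph{Organization of the paper.} Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:min} states the results and explains the ideas behind them. Section~\ref{sec:conc} lists what remains open. All proofs are in the appendix.

\section{Related Work}\label{sec:lit}

The closest work is \cite{JKKL}, from which we take the model and Exponential Cliques. The results quoted above are its Propositions 3--6. We also build on three of its ideas. Its lower bound for non-learning policies exchanges the types of a high and a low worker whom the policy cannot yet tell apart, and we turn this exchange into an identity valid for all policies. Its bound \eqref{eq:old} comes from the first two rounds, as does the second bound of our Proposition~\ref{prop:lower}. Finally, the policy in our Proposition~\ref{prop:upper} begins with the first step of its Distributed Learning policy and then continues differently. The main new ingredient is Proposition~\ref{prop:key}, which controls exploration in all rounds at once. Its proof counts local changes to the type assignment in two ways, in the manner of the switching method for random graphs \cite{MW}.

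Eichhorn, Banerjee and Kempe \cite{EBK} study the same pairing process when an adaptive adversary chooses the types. They obtain optimal or near-optimal regret for every symmetric payoff function of two binary types. Their lower bounds use the adversary's freedom to assign types after seeing the matching, so they do not apply to independent random types.

Sentenac et al.\ \cite{SYCPV} treat matching bandits with noisy rank-one rewards, where regret grows with the horizon. In our model feedback is exact, total regret is finite, and the issue is its precise value. Other work on learning about teams \cite{KR,SHKK} selects a single team instead of partitioning the whole pool.

\section{The Model}\label{sec:model}

We use the Weakest Link model of \cite{JKKL}.
\begin{enumerate}[leftmargin=*]
\item \textbf{Workers and types:} There are $N$ workers, with $N$ even. Each is \emph{high} with probability $p\in(0,1)$ and \emph{low} otherwise, independently. Put $q=1-p$ and $\lambda=p/q$. We call the set $I$ of high workers the \emph{world}. It has probability $\pi(I)=p^{|I|}q^{N-|I|}$.

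\item \textbf{Decisions and feedback:} In each round $t=0,1,\dots$ the platform chooses a perfect matching and sees which pairs succeed, that is, consist of two high workers. When the round is clear, $v'$ denotes the partner of $v$.

\item \textbf{Policies:} A policy chooses each matching using $p$, the earlier matchings and their outcomes, and possibly independent randomness.

\item \textbf{Objective:} The loss in a round is $\lfloor|I|/2\rfloor$ minus the number of successes. For a policy $\phi$, let $\Reg_N(\phi)$ be $1/N$ times the expected total loss over all rounds, and let $\OPT_N=\inf_\phi\Reg_N(\phi)$.
\end{enumerate}

A match between a high and a low worker is \emph{mixed}. Let $M_t$ be the expected number of mixed matches in round $t$. A subscript $<T$ denotes a sum over $t<T$. A round with $j$ mixed matches has loss $\lfloor j/2\rfloor$, so for every $T$,
\begin{equation}\label{eq:loss}
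\Reg_N(\phi)\ge\frac{M_{<T}-T}{2N}.
\end{equation}

\subsection{The match graph and indistinguishable worlds}

Two workers are \emph{neighbors} in round $t$ if they were matched in an earlier round. Each worker has at most $t$ neighbors. The following terms depend on the world and the round. The platform cannot always tell which of them applies.

\begin{definition}
A high worker is \emph{hidden} if it has no high neighbor, and \emph{known} otherwise. A low worker is \emph{fresh} if it has no high neighbor, \emph{private to $v$} if $v$ is its only high neighbor and $v$ is hidden, and \emph{spent} otherwise.
\end{definition}

A hidden worker who is matched with a high worker $w$ is \emph{identified by} $w$.

\begin{lemma}\label{lem:switch}
Fix a deterministic policy and a round $t$. Making a hidden worker low, or making a fresh worker high, changes neither the history before round $t$ nor the matching in round $t$. The two operations are inverse to each other, and the second multiplies $\pi$ by $\lambda$.
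\end{lemma}

We write $I-v$ and $I+v$ for these operations. They can be repeated. In particular, if $u$ is private to $v$ in $I$, then $I-v+u$ has the same history and probability, and in it $v$ is private to $u$.

\section{Weakest Link}\label{sec:min}

\textbf{Regret in the Weakest Link model.} We first sort the mixed matches by what they achieve.

\begin{definition}
A match between a high worker $w$ and a low worker $u$ is a \emph{first contact} if $u$ is fresh, a \emph{probe} if $u$ is private to some $v\ne w$, and \emph{wasted} otherwise. A probe is a \emph{tie} if $v$ is identified in the same round. A \emph{fault} is a wasted match or a tie.
\end{definition}

For round $t$ define
\begin{align*}
S_t&=\E\big[\#\text{wasted matches}+\tfrac12\#\text{ties}\big],\\
D_t&=\E\big[\#\text{hidden workers identified by a known high worker}\big],\\
\Phi_t&=\E\big[\tfrac32\#\text{fresh workers}+\tfrac12\#\text{private workers}\big].
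\end{align*}

\begin{lemma}[Regret identity]\label{lem:identity}
For every policy and every $T$,
\[
M_{<T}=\frac32qN+S_{<T}-\frac{D_{<T}}{2\lambda}-\Phi_T .
\]
\end{lemma}

Thus a policy saves $1/(2\lambda)$ mixed matches for each high worker it finds by exploring, and it pays for its faults. The next lemma disposes of $\Phi_T$. Call a worker \emph{open} if it is neither a known high worker nor a neighbor of one. The platform knows the types of all other workers. Let $W_t$ be the expected number of open workers, so that $\Phi_t\le\frac32W_t$.

\begin{lemma}\label{lem:horizon}
For every policy and integer $L\ge1$ there is $T=2^k-1$, with $L<k\le2L$, such that $W_T\le2M_{<4^L}/(pL)$.
\end{lemma}

Suppose $\Reg_N(\phi)\le1$ and $N\ge16$, and take the largest $L$ with $4^L\le\sqrt N$. By \eqref{eq:loss}, $M_{<4^L}\le3N$. So there is $T=2^k-1$, tending to infinity with $N$, such that
\begin{equation}\label{eq:horizon}
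W_T=O\Big(\frac N{p\log N}\Big)\qquad\text{and}\qquad\Reg_N(\phi)\ge\frac{M_{<T}}{2N}-\frac1{\sqrt N}.
\end{equation}
A non-learning policy has $D_t=0$ for all $t$, and hence regret at least $\frac34q-o(1)$. This recovers \cite[Proposition 3]{JKKL}, without its assumption on the learning time.

\medskip
\noindent\textbf{Exponential Cliques \cite{JKKL}:} The open workers are kept in groups of equal size, within which everyone has met everyone. Initially the groups are singletons. Groups of size $m$ are paired off, and over the next $m$ rounds each worker meets every member of the other group. A success reveals all $2m$ types. If there is none, the two groups become one group of size $2m$. Workers of known type are matched by type.

\medskip
A stopped version of this policy has regret at most $\frac34q+o(1)$ \cite[Proposition 4]{JKKL}. For our upper bounds we use the following general way of completing a policy.

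\begin{lemma}\label{lem:limit}
The limit $R(p)=\lim_N\OPT_N$ exists and is at most $\frac34q$. If $L>12/p^2$ and some policy on $n$ workers has $M_{<4^L}\le3n$, then
\[
R(p)\le\frac{M_{<4^L}}{2n}+\frac3{pL}.
\]
\end{lemma}

\subsection{Learning vs.\ non-learning policies for large $p$}

The central fact is that exploration forces faults, at a rate that does not depend on $p$, $N$ or the horizon.

\begin{proposition}[Exploration forces faults]\label{prop:key}
There is an absolute constant $C_0\ge1$ such that, if $\lambda\ge C_0$, then every policy satisfies $D_{<T}\le C_0S_{<T}$ for every $T$ of the form $2^k-1$.
\end{proposition}

Since the saving $1/(2\lambda)$ tends to zero as $p\to1$, the faults eventually outweigh it.

\begin{theorem}[Optimal regret for large $p$]\label{thm:main}
There are absolute constants $p_0<1$ and $c>0$ such that, for every $p\in[p_0,1)$ and every policy $\phi$,
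\[
\Reg_N(\phi)\ge\frac34(1-p)+c\,\frac{D_{<\infty}}N-O\Big(\frac1{\log N}\Big),
\]
with an absolute implied constant. In particular, $R(p)=\frac34(1-p)$ for every $p\in[p_0,1)$, and stopped Exponential Cliques attains this value.
\end{theorem}

Proposition~\ref{prop:key} does not hold round by round. Testing a worker whose neighbors are all known to be low causes no fault, so one must show that creating such a worker was costly. The cost may have been spread thinly over many earlier rounds.

We argue indirectly, by showing that hidden workers identify each other so often that few are left to be found by exploration. Divide time into the epochs of Exponential Cliques, and group workers by their sets of past partners. Unless it commits faults, a policy must begin each epoch by matching these groups to each other in pairs. Once it has begun to merge two groups, stopping early also causes faults. A merger that is carried through identifies both high workers if there are two, and otherwise passes a group of twice the size to the next epoch.

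We prove these statements with errors that are linear in the number of faults and in the damage to the groups inherited from earlier epochs. Inherited damage shrinks by a factor $O(1/\lambda)$ per epoch, so for large $\lambda$ the errors can be summed over all epochs.

\subsection{Lower bounds for every $p$}

The regret identity also improves \eqref{eq:old} throughout $(0,1)$.

\begin{proposition}\label{prop:lower}
For every $p$ we have $R(p)\ge\frac7{12}q$. For $p\ge1/3$ we have
\[
R(p)\ge\frac{q(1+2p)}{2(1+p)}=\frac34q-\frac{q^2}{4(1+p)}.
\]
\end{proposition}

So Exponential Cliques is always within a factor $9/7$ of optimal, and it is within $2\%$ for $p\ge0.9$.

\subsection{Suboptimality of non-learning policies for $p\le0.64$}

\noindent\textbf{Test and Rejoin:} After round 0, form as many disjoint units as possible, each consisting of one successful pair and two failed pairs $\{u_1,u_2\}$ and $\{v_1,v_2\}$. The other failed pairs continue with Exponential Cliques. Each unit proceeds as follows.
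\begin{enumerate}[leftmargin=*]
\item In round 1, match $u_1$ and $v_1$ with the two known high workers, and match $u_2$ with $v_2$.
\item If exactly one of $u_1,v_1$ is high, one worker of the unit is still open. Match it with a known high worker in round 2.
\item If all three matches fail, $\{u_2,v_2\}$ is a new group of size two. The groups formed in this way run Exponential Cliques among themselves.
\end{enumerate}
In the remaining cases all types in the unit are known after round 1.

\begin{proposition}\label{prop:upper}
For every $p$,
\[
R(p)\le\frac34q-\frac{\min\{2p^2,\,1-p^2\}\,(1+p-4p^2)}{8(1+p)^2}.
\]
Hence non-learning policies are strictly suboptimal for all $p<(1+\sqrt{17})/8=0.6403\ldots$
\end{proposition}

\section{Conclusion}\label{sec:conc}

The value of exploration, $\frac34q-R(p)$, is positive for $p<(1+\sqrt{17})/8$ and identically zero on an interval $[p_0,1)$. Our proof is effective, but we have not optimized its constants, and the $p_0$ it gives is extremely close to 1. We do not determine $R(p)$ below $p_0$, nor do we show that a single threshold separates the two regimes. The least valid $p_0$, and the behavior of $R(p)$ as $p\to0$, remain open. We have not considered the Strongest Link model of \cite{JKKL}.

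\begin{thebibliography}{9}
\bibitem{EBK} M.~Eichhorn, S.~Banerjee and D.~Kempe. Online team formation under different synergies. arXiv:2210.05795, 2022.
\bibitem{JKKL} R.~Johari, V.~Kamble, A.~K.~Krishnaswamy and H.~Li. Exploration vs.\ exploitation in team formation for collaborative work. arXiv:1809.06937, 2018.
\bibitem{KR} J.~Kleinberg and M.~Raghu. Team performance with test scores. In \emph{ACM Conference on Economics and Computation}, 2015.
\bibitem{MW} B.~D.~McKay and N.~C.~Wormald. Uniform generation of random regular graphs of moderate degree. \emph{Journal of Algorithms}, 11:52--67, 1990.
\bibitem{SYCPV} F.~Sentenac, J.~Yi, C.~Calauz\`enes, V.~Perchet and M.~Vojnovic. Pure exploration and regret minimization in matching bandits. arXiv:2108.00230, 2021.
\bibitem{SHKK} A.~Singla, E.~Horvitz, P.~Kohli and A.~Krause. Learning to hire teams. In \emph{AAAI Conference on Human Computation and Crowdsourcing}, 2015.
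\end{thebibliography}

\appendix
\section{Proofs of all results}

Whenever we apply Lemma~\ref{lem:switch} we take the policy to be deterministic. The resulting relations are linear in expectations, so they extend to randomized policies by averaging. Let $U_t$ be the expected number of hidden workers in round $t$.

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
All past partners of the worker in question are low, so its past matches fail whatever its type. By induction on the round, the policy chooses the same matchings and sees the same outcomes in both worlds. The other claims follow from the definitions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
We compute the contribution of each low worker $u$ to $M_t+\Phi_{t+1}-\Phi_t$.

A fresh worker contributes $0$ if its partner is low. If its partner is hidden, it becomes private and contributes $1+\frac12-\frac32=0$. If its partner is a known high worker, it becomes spent and contributes $-\frac12$. By Lemma~\ref{lem:switch}, the expected number of fresh workers of this last kind is $D_t/\lambda$.

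A spent worker stays spent, and a worker private to its own partner stays private. Together these contribute the number of wasted matches.

Finally, let $u$ be private to $v\ne u'$. Let $\xi$ and $\eta$ indicate that $u'$ and $v'$, respectively, are high. Then $u$ contributes
\[
\xi-\tfrac12\max\{\xi,\eta\}=\tfrac12(\xi-\eta)+\tfrac12\xi\eta .
\]
The involution $(I,u)\mapsto(I-v+u,v)$ preserves probability and exchanges $\xi$ and $\eta$. So the terms $\xi-\eta$ cancel in expectation, while $\xi\eta$ indicates a tie.

Hence $M_t+\Phi_{t+1}-\Phi_t=S_t-D_t/(2\lambda)$. Sum over $t<T$ and use $\Phi_0=\frac32qN$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:horizon}]
A worker who is hidden in round $t+1$ was in a mixed match in round $t$, so $U_{t+1}\le M_t$. As $U_t$ is nonincreasing,
\[
\sum_{k=L+1}^{2L}2^{k-1}U_{2^k-1}\le M_{<4^L}.
\]
So some $T=2^k-1$ in this range has $(T+1)U_T\le2M_{<4^L}/L$. An open worker is hidden, fresh, or a neighbor of a hidden worker. The expected number of fresh workers is $U_T/\lambda$. Therefore $W_T\le(1+1/\lambda+T)U_T\le(T+1)U_T/p$.
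\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
We first prove the displayed bound with $\limsup_N\OPT_N$ in place of $R(p)$. Take $T$ from Lemma~\ref{lem:horizon}, so that $W_T\le6n/(pL)<pn/2$. Split $N$ workers into blocks of size $n$ and a remainder of fewer than $n$. Run the policy independently in each block for $T$ rounds, matching the remainder arbitrarily.

A block has at least $pn-W_T>W_T$ known high workers in expectation. By Hoeffding's inequality, the known high workers outnumber the open workers with probability $1-\exp(-\Omega(N))$. In that event, test every open worker in the next round and match the others by type. No loss occurs after that. Otherwise, play all pairs in $N-1$ rounds and then an optimal matching, at a loss of at most $N^2$. The regret is at most $(M_{<T}+W_T)/(2n)+o(1)$, where $M_{<T}$ and $W_T$ refer to one block. This gives the bound.

Now run Exponential Cliques on $n$ workers for $4^L$ rounds. A group left without a partner group is set aside and matched internally. This affects $O_L(1)$ workers. Two merging groups produce no wasted match: a low worker can only have met the high workers of these two groups, and it meets each at most once. They produce no tie, since a tie needs three high workers. Lemma~\ref{lem:identity} gives $M_{<4^L}\le\frac32qn+O_L(1)$. Letting $n\to\infty$ and then $L\to\infty$ shows that $\limsup_N\OPT_N\le\frac34q$.

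Finally, for large $n$ take a policy with regret at most $\OPT_n+1/n\le1$, and the largest $L$ with $4^L\le\sqrt n$. By \eqref{eq:loss} and the bound above, $\limsup_N\OPT_N\le\OPT_n+O(1/(p\log n))$. So the limit exists.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:key}}

The proof needs four lemmas. We assume $\lambda\ge1$, and $C$ denotes an absolute constant that may change from line to line.

We repeatedly use the following double count. Suppose that each configuration in some family has a weight, and is assigned at least $i$ faults, each in a world whose probability is at least that weight. If no fault is assigned more than $j$ times, then the total weight is at most $j/i$ times the expected number of faults. Here a fault is specified by its world, round and match. The expected number of faults in round $t$ is at most $2S_t$.

For a worker $z$ who is not spent in round $t$ of world $I$, define
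\[
I^z=\begin{cases}I&\text{if $z$ is high},\\ I+z&\text{if $z$ is fresh},\\ I-v+z&\text{if $z$ is private to $v$}.\end{cases}
\]
Then $z$ is high in $I^z$, the history is unchanged, and $\pi(I^z)\ge\pi(I)$. Fresh workers other than $z$ and its neighbors stay fresh. Given $I^z$, $z$ and $t$, there are at most $t+2$ possibilities for $I$.

A probe by $w$ of a worker private to $v$ is \emph{answered} if $v'$ is private to $w$. Since $v'$ determines $w$, the workers private to $v$ receive at most one answered probe per round in total.

\begin{lemma}\label{lem:probe}
The expected number of unanswered probes in round $t$ is at most $C(t+1)S_t$.
\end{lemma}

\begin{proof}
Let $w$ make an unanswered probe of $u$, who is private to $v$, and put $z=v'$. If $z$ is high, the probe is a tie, and we assign it to itself. If the match $vz$ is wasted, assign that fault. It is assigned at most $t$ times in this way, since $u$ is a neighbor of $v$.

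Otherwise $z$ is fresh, or private to a worker other than $v$ and $w$. In $I^z$, the worker $w$ is still high, and $v$ is hidden and has a high partner. So in $I^z$ the match $uw$ is wasted if $u$ is a neighbor of $z$, and is a tie if not. Assign this fault. It determines $v$ up to two choices, as a high neighbor of $u$. It then determines $z=v'$, and $I$ up to $t+2$ choices.
\end{proof}

\paragraph{Epochs and classes.}
For $k\ge1$ put $m=2^k$. \emph{Epoch} $k$ consists of the rounds $t=m-1+r$ with $0\le r<m$. We call this round \emph{step} $r$, and step $m$ is the start of the next epoch. Within the epoch, $t+2\le2m$. Let $\bar S_k$ be the sum of $S_t$ over the epoch.

Two workers are \emph{twins} if they have the same closed neighborhood at step 0. This partitions the workers into \emph{classes}, which stay fixed during the epoch. Let $A(v)$ be the class of $v$. At step 0, a class $A$ is a clique of size at most $m$, each member has at most $m-|A|$ neighbors outside $A$, and two classes are either completely joined or not joined at all. A class and its members are \emph{large} if its size exceeds $m/2$.

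A worker is \emph{heavy} if at step 0 it is hidden and has at least $m/4-1$ private workers. All twins of a hidden worker are private to it at step 0, so large hidden workers are heavy. The \emph{damage} inherited by the epoch is
\[
X_k=\E\sum_{v\text{ heavy}}\Big(1-\frac{|A(v)|}m\Big).
\]
For heavy $v$, let $\beta(v)$ be $m-|A(v)|$ plus the number of unanswered probes of workers private to $v$ during the epoch. For all other workers put $\beta(v)=0$. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:beta}
\frac1m\,\E\sum_v\beta(v)\le C(\bar S_k+X_k).
\end{equation}
While $v$ is hidden, a worker stops being private to $v$ only by being probed. Hence, if $v$ is large and hidden at step $r$,
\begin{equation}\label{eq:twins}
\text{at least $m-1-r-\beta(v)$ twins of $v$ are private to $v$ at step $r$.}
\end{equation}

\paragraph{Runs.}
We follow the merger of two classes in a world where both contain only low workers. Fix a world $J$ and two distinct classes $A,B$. At a given step, a \emph{member} is a fresh worker of $A\cup B$, and a \emph{link} is a pair of members who are not neighbors. A link has one end in each class. A step is \emph{full} if more than $m/2$ links are matched in it. In that case both classes are large, they were not joined at step 0, and no other class forms a full pair with either of them at that step.

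A \emph{run} consists of $J$, $\{A,B\}$ and a maximal interval $s,\dots,s+\ell-1$ of full steps of the epoch. Its \emph{weight} is $\lambda^2\pi(J)$. This is the probability of $J+v+w$ for any link $vw$, and if the link is matched, then $v$ and $w$ identify each other in that world. Let $e$ be the number of links matched in the run, and call $y=m^2-e$ its \emph{shortfall}.

For $s\le r\le s+\ell$, let $2m-d_r$ be the number of members at step $r$, and let $e_r$ be the number of links matched in steps $s,\dots,r-1$. Put
\[
x_r=(mr-e_r)+md_r .
\]
Both summands are nonnegative and nondecreasing in $r$, and $x_s=m(s+d_s)$. Each class has at least $m-d_r$ members, and each member has at most $r$ neighbors in the other class. So
\begin{equation}\label{eq:links}
\text{every member lies in at least $m-r-d_r$ links.}
\end{equation}
For a member $u$, let $\nu(u)\le r$ count its neighbors among the members of the other class. For a worker $z$ who is not a member, let $\alpha(z)$ count its neighbors among all members. Then at step $r$,
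\begin{equation}\label{eq:outside}
\sum_u\big(r-\nu(u)\big)\le2x_r,\qquad\sum_z\alpha(z)\le4x_r .
\end{equation}
Indeed, at most $rd_r$ of the $e_r$ matched links have an end that is no longer fresh. So $\sum_u\nu(u)\ge2(e_r-rd_r)$, which gives the first bound. A member $u$ has at most $m-1+r$ neighbors, of which at least $m-1-d_r+\nu(u)$ are members. So at most $r-\nu(u)+d_r$ are not members, and summing over $u$ gives the second bound.

The next lemma says that a long run is nearly complete, and that a short run must be paid for.

\begin{lemma}\label{lem:run}
There is an absolute constant $C_1\ge4$, and a number $\chi\ge0$ for each run, such that
\[
\sum_{\text{runs}}\lambda^2\pi(J)\chi\le C(\bar S_k+X_k)
\]
and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\ell\ge m/2$, then $y\le C_1(ms+\chi)$.
\item If $\ell<m/2$ and $s\le m/C_1$, then $e\le C_1\chi$.
\end{enumerate}
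\end{lemma}

\begin{proof}
Call a member $u$ \emph{idle} at a step if it is not matched along a link. Call its partner $z$ \emph{useless} if $z$ is spent or is a neighbor of $u$, and \emph{useful} otherwise. A useful partner is not a member. Idle members give faults in two ways.
\begin{itemize}
\item[(F1)] If $z$ is useless and $uv$ is a link, then the match $uz$ is wasted in $J+u+v$.
\item[(F2)] Let $z$ be useful, and let $vw$ be a link that avoids $u$ and the neighbors of $z$, with $v$ a twin of $u$. In $J^z+v+w$ the low worker $u$ has the hidden neighbor $v$ and the high partner $z$. So $uz$ is wasted if $w$ is a neighbor of $u$. Otherwise it is a tie, provided $v$ and $w$ are matched at this step.
\end{itemize}
Let $h$ be the first $r\in[s,s+\ell]$ with $x_r\ge m(m-r)/100$, or $h=s+\ell$ if there is none.

\emph{Step 1: the steps $s\le r<h$.} Here $d_r<(m-r)/100$, so every member lies in a link by \eqref{eq:links}. Let $\sigma_r$ be the sum of the following three quantities. We check that each of them, summed with weights over all runs and all such $r$, is at most $C\bar S_k$.
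\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{The number $m(d_{r+1}-d_r)$.} Exactly $d_{r+1}-d_r$ members $u$ have a high partner $z$, and for these $J^z=J$. Each of the more than $m/2$ matched links $vw$ gives a fault by (F2). The fault determines $v$ as the high twin of $u$, then $w=v'$, and then $J$ and the run.
\item \emph{The number of idle members with a useless partner.} Each such $u$ gives a fault by (F1). The fault determines the other class, as the only one joined to $A(u)$ by more than $m/2$ current matches. The high worker in that class is $v$, so $J$ and the run are determined.
\item \emph{The number of idle members with a useful partner $z$ such that $\alpha(z)\le m/4$.} At least $m/4$ matched links avoid the neighbors of $z$, and each gives a fault by (F2). As in (a), the fault determines $v$, $w$ and $J^z$. It therefore determines $J$ up to $2m$ choices.
\end{enumerate}
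By \eqref{eq:outside}, at most $16x_r/m$ workers have $\alpha(z)>m/4$. So the number $i_r$ of idle members satisfies
\begin{equation}\label{eq:idle}
i_r+m(d_{r+1}-d_r)\le\sigma_r+16x_r/m .
\end{equation}
The number of links matched at step $r$ is $m-(d_r+i_r)/2$. Hence
\[
x_{r+1}-x_r=\frac{d_r+i_r}2+m(d_{r+1}-d_r)\le\frac{9x_r}m+\sigma_r .
\]
Put $\sigma'=\sum_{s\le r<h}\sigma_r$. Iterating, and using $e\ge e_h$, we obtain
\begin{equation}\label{eq:gronwall}
x_h\le\exp(9)\,(ms+md_s+\sigma'),\qquad y\le x_h+m(m-h).
\end{equation}

\emph{Step 2: abandoned runs.} Call the run \emph{abandoned} if $x_h<m(m-h)/100$. Then $h=s+\ell<m$, and step $h$ is not full. At step $h$ at least $m-d_h\ge0.99m$ members are idle. By \eqref{eq:outside}, at most $0.16m$ of them have a useful partner $z$ with $\alpha(z)>(m-h)/4$. Let $Q$ be the set of the other idle members, so $|Q|\ge0.83m$. With $\nu$ evaluated at step $h$, put
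\[
\sigma''=\frac{m-h}m\sum_{u\in Q}\nu(u).
\]
For runs that are not abandoned put $\sigma''=0$.

Take $u\in Q$ with partner $z$, and a member $w$ of the other class who is a neighbor of $u$. We assign to $(u,w)$ at least $(m-h)/2$ faults, in such a way that over all runs each fault is assigned $O(m)$ times. There are three cases. In each, the number of faults follows from \eqref{eq:links}, since $d_h<(m-h)/100$, and since $\alpha(z)\le(m-h)/4$ when $z$ is useful.
\begin{itemize}[leftmargin=*]
\item \emph{$z$ is useless.} Use (F1) for every link $uv$. Given the fault, there are at most $2m$ choices for the neighbor $w$ of $u$. Then $v$ is the high twin of $w$, and $J$ is determined.
\item \emph{$z$ is useful and is not a neighbor of $w$.} Use (F2) for every link $vw$ such that $v$ is not a neighbor of $z$. Given the fault, $v$ and $w$ are the two high neighbors of $u$. This determines $J^z$, and so $J$ up to $2m$ choices.
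\item \emph{$z$ is useful and is a neighbor of $w$.} Take any link $uv$ such that $v$ is not a neighbor of $z$. In $J^z+u+v$, the low worker $w$ has exactly three high neighbors at step $h$, namely $u$, $z$ and its twin $v$. Its first match with the last of the three to meet it was wasted. That match lies in this epoch, because $u$ and $w$ first met in this epoch. Assign this fault. It determines the set $\{u,v,z\}$, and there are six ways to assign the roles. Then $h$ is the first step at which $u$ and $z$ are matched, and $J$ is determined up to $2m$ choices.
\end{itemize}
In every case the two classes and $h$ are recovered as well, and hence the run. So the weighted sum of $\sigma''$ over all runs is at most $C\bar S_k$.

Next we bound $\sigma''$ from below. In each of the $\ell$ steps of an abandoned run, each $u\in Q$ was either idle or gained a new neighbor in the other class. By \eqref{eq:idle}, the idle cases number at most $\sigma'+0.16m\ell$ in total. In at most $\ell d_h\le0.01m\ell$ cases the new neighbor is no longer fresh at step $h$. Hence $\sum_{u\in Q}\nu(u)\ge m\ell/2-\sigma'$. With $\sigma=\sigma'+\sigma''$, an abandoned run therefore satisfies
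\begin{equation}\label{eq:abandon}
\sigma\ge\ell(m-s-\ell)/2 .
\end{equation}

\emph{Step 3: conclusion.} Define
\[
\chi=\sigma+\frac1m\sum_{vw}\big(\beta(v)+\beta(w)\big),
\]
where the sum is over the links matched in the run and $\beta$ is evaluated in $J+v+w$. In any world a worker is identified at most once. So Steps 1 and 2 and \eqref{eq:beta} give the required bound on the weighted sum of $\chi$.

Apply \eqref{eq:twins} at step $s$ in $J+v+w$. Workers private to $v$ or $w$ there are fresh in $J$, so $d_s\le2s+\beta(v)+\beta(w)$. Summing over the $e$ links gives $d_s\le2s+m\chi/e$. Since $\sigma\le\chi$ and $e\le m^2$, it follows from \eqref{eq:gronwall} that
\begin{equation}\label{eq:xh}
101\,x_h\le C'\big(ms+m^2\chi/e\big)
\end{equation}
for an absolute constant $C'$. If the run is not abandoned, then $y\le101x_h$ by \eqref{eq:gronwall}.

For (i), we have $e\ge m^2/4$, so the right side of \eqref{eq:xh} is at most $C'(ms+4\chi)$. This settles the runs that are not abandoned. For an abandoned run, \eqref{eq:abandon} gives $m(m-h)\le4\sigma$, so $y\le x_h+4\chi$.

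For (ii), take $C_1\ge4$, so that $m-s-\ell\ge m/4$. An abandoned run then has $e\le m\ell\le8\sigma$ by \eqref{eq:abandon}. Any other run has $m^2/2\le y\le C'(ms+m^2\chi/e)$. If $C_1\ge4C'$, this gives $e\le4C'\chi$. So $C_1=4C'+8$ works in both parts.
\end{proof}

\paragraph{Good runs.}
Put $\kappa=23C_1$ and $\rho=\lceil m/\kappa\rceil$. The steps $r<\rho$ are \emph{early}. They satisfy $r<m/\kappa\le m/8$. A run is \emph{good} if it starts at an early step and has $\ell\ge m/2$.

Suppose a good run has $y<m/2$. Since $e\le|A||B|$ and $e\le m\ell$, we have $|A|=|B|=\ell=m$. Call a worker of $A\cup B$ \emph{complete} if it was matched along a link in all $m$ steps. There are at least $2m-2y>m$ complete workers. At step $m$ they are fresh and have closed neighborhood $A\cup B$. So they lie in one large class of the next epoch. If $y\ge m/2$, call no worker complete. In both cases the number $\gamma$ of complete workers satisfies
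\begin{equation}\label{eq:gamma}
\gamma\ge2m-4y .
\end{equation}
Let $V_k$ be the expected number of large hidden workers at step 0. Summing over the good runs of the epoch, put
\[
G_k=\sum2\lambda^2\pi(J)e,\qquad V_k'=\sum\lambda\pi(J)\gamma,\qquad Y_k=\sum\lambda^2\pi(J)y .
\]
Thus $G_k$ is the expected number of workers identified along the links of good runs. Let $Z_k$ be the expected number of all other workers identified in the epoch. It includes those identified by known workers. If $v$ is complete in $J$, then $v$ is large and hidden at the start of the next epoch in $J+v$. Hence $V_k'\le V_{k+1}$.

A \emph{trial} is a triple $(J,r,v)$ such that, at step $r$ in $J$, the worker $v$ and its partner $v'$ are fresh and are not neighbors. By Lemma~\ref{lem:switch}, passing to $J+v+v'$ is a bijection from trials to identifications of a worker $v$ by a hidden partner. Likewise, passing to $J+v$ is a bijection from trials to first contacts made by a hidden worker $v$. A trial belongs to at most one run, and a run contains $2e$ trials.

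\begin{lemma}\label{lem:epoch}
$V_k-G_k-V_k'+Y_k\le C(\bar S_k+X_k)$.
\end{lemma}

\begin{proof}
For a trial, let $n(v)\le2m$ be the number of fresh neighbors of $v'$ in $J$ that are not neighbors of $v$. Every probe made by a hidden worker $v$ arises from a trial by making $v$ and one of these $n(v)$ workers high.

Fix an early step $r$. A large worker who is hidden at step 0 has either been identified before step $r$, or at step $r$ it is identified, makes a first contact, makes a probe, or is in a wasted match. Express each case through trials where possible, and average over the $\rho$ early steps. A trial at step $r$ counts as an identification for $\rho-r$ of these steps. We get
\begin{equation}\label{eq:count}
V_k\le\bar S_k+D'+\frac1\rho\sum_{\substack{\text{trials }(J,r,v)\\ r<\rho,\ v\text{ large}}}\pi(J)\Big[\lambda+\lambda^2\big(n(v)+\rho-r\big)\Big],
\end{equation}
where $D'$ is the expected number of large workers identified by known workers at early steps. As $m/\rho\le\kappa$, each trial contributes at most $C\lambda^2\pi(J)$ to \eqref{eq:count}. We treat three kinds of terms.

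\emph{The term $D'$ and the trials in no run.} In a world $I$, let a large worker $v$ be identified at an early step $r$. For each twin $u$ private to $v$, the match $vv'$ is a probe in $I-v+u$. Distinct choices of $(I,r,v,u)$ give distinct probes. By \eqref{eq:twins} there are at least $m-1-r-\beta(v)$ such twins. If $v'$ is known, none of these probes is answered, so at least $m/4-\beta(v)$ are unanswered.

Now let $I=J+v+v'$ come from a trial in no run. If the probe for $u$ is answered, then $u'$ is fresh in $J$, is a neighbor of $v'$, and is not a neighbor of $u$. We claim that this holds for at most $m/2-1+r+\beta(v')$ twins $u$.
\begin{itemize}[leftmargin=*]
\item Suppose $v'$ is heavy. If $u'\in A(v')$, then $uu'$ is a matched link other than $vv'$. The step is not full, so there are at most $m/2-1$ of these. Also, $v'$ has at most $m-|A(v')|+r\le\beta(v')+r$ neighbors outside its class.
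\item Suppose $v'$ is not heavy. At most $r$ of the workers $u'$ first met $v'$ in this epoch. The others were private to $v'$ at step 0 in $I$, because they were not neighbors of $u$, and hence not of its twin $v$. There are fewer than $m/4-1$ of those.
\end{itemize}
So at least $m/2-2r-\beta(v)-\beta(v')\ge m/4-\beta(v)-\beta(v')$ of the probes are unanswered. Sum these inequalities over all such identifications with weight $\pi(I)$, and divide by $m/4$. By Lemma~\ref{lem:probe} and \eqref{eq:beta}, the terms of this first kind total at most $C(\bar S_k+X_k)$.

\emph{Trials in runs that are not good.} Such a run has $\ell<m/2$ and $s<m/\kappa$. By Lemma~\ref{lem:run}(ii), these trials also contribute at most $C(\bar S_k+X_k)$.

\emph{Trials in a good run.} Let $r\ge s$ be early. From step $r$ on, each step matches at most $m-d_r/2$ links. So $y\ge mr-e_r+(m-r)d_r/2\ge x_r/4$. The two ends of a link $vv'$ have at least $\nu(v)+\nu(v')$ common neighbors, whence
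\[
n(v)\le m-1-r+\big(r-\nu(v)\big)+\big(r-\nu(v')\big).
\]
The run has at most $2m$ trials at step $r$. By \eqref{eq:outside}, the sum of $n(v)+\rho-r$ over them is at most $2m(m-1+\rho-2r)+16y$. Moreover,
\[
\sum_{r=s}^{\rho-1}(m-1+\rho-2r)=(\rho-s)(m-s)\le(\rho-s)m .
\]
So the run contributes at most
\[
\pi(J)\Big[2\lambda m+2\lambda^2m^2\Big(1-\frac s\rho\Big)+16\lambda^2y\Big]
\]
to \eqref{eq:count}. By \eqref{eq:gamma}, it contributes at least $\pi(J)[2\lambda^2(m^2-y)+\lambda(2m-4y)-\lambda^2y]$ to $G_k+V_k'-Y_k$. By Lemma~\ref{lem:run}(i), the difference is at most
\[
\lambda^2\pi(J)\Big[23y-\frac{2m^2s}\rho\Big]\le\lambda^2\pi(J)\Big[\kappa\chi+ms\Big(\kappa-\frac{2m}\rho\Big)\Big].
\]
If $s\ge1$, then $\rho\ge2$, and so $\rho\le2m/\kappa$. The last term is therefore never positive. Summing over the good runs completes the proof.
\end{proof}

\begin{lemma}\label{lem:damage}
$X_{k+1}\le C\bar S_k+32(Y_k+Z_k)/\lambda$.
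\end{lemma}

\begin{proof}
Let $v$ be hidden at step $m$ of epoch $k$. Let $f(v)$ count its first contacts during the epoch, and let $b(v)$ count its wasted matches and the unanswered probes it makes. In each of the other $m-f(v)-b(v)$ steps $v$ makes an answered probe, and so loses a private worker. It starts with at most $m-1$ private workers and gains them only through first contacts. So it ends with at most $2f(v)+b(v)-1$.

If $v$ is heavy in epoch $k+1$, it follows that $2f(v)+b(v)\ge m/2$. Let $\delta(v)\in[0,1]$ be one minus the size of its new class divided by $2m$. Summing over the workers hidden at step $m$,
\[
X_{k+1}\le\frac2m\,\E\sum_vb(v)+\frac4m\,\E\sum_v\delta(v)f(v).
\]
The first term is at most $C\bar S_k$ by Lemma~\ref{lem:probe}.

The last expectation is the sum of $\lambda\pi(J)\delta(v)$ over the trials $(J,r,v)$ in which $v$ stays fresh up to step $m$. For these trials $\delta(v)$ is the same in $J$ as in $J+v$. The trials outside good runs contribute at most $Z_k/\lambda$. In a good run, each worker is in at most $m$ trials. The $\gamma$ complete workers have $\delta\le1-\gamma/(2m)$, and there are at most $2m-\gamma$ other workers. By \eqref{eq:gamma}, the sum of $\delta$ over the trials of the run is at most $2m(2m-\gamma)\le8my$. So the expectation is at most $(Z_k+8mY_k)/\lambda$.
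\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Since $D_0=0$, we may take $T=2^{K+1}-1$ with $K\ge1$. Let $X,Y,Z,G$ be the sums of $X_k,Y_k,Z_k,G_k$ over $1\le k\le K$.

In epoch 1 every class has size $2=m$. So $X_1=0$, and $V_1$ counts all workers hidden in round 1. Each of them is identified at most once, and those counted by $V_K'$ are still hidden in round $T$. Thus $V_1\ge G+Z+V_K'$. Since $V_k'\le V_{k+1}$, we get
\[
Z\le\sum_{k=1}^K(V_k-G_k-V_k').
\]
Lemmas~\ref{lem:epoch} and~\ref{lem:damage} now give, for an absolute constant $C_2\ge1$,
\[
Y+Z\le C(S_{<T}+X)\le C_2S_{<T}+\frac{C_2}\lambda(Y+Z).
\]
Put $C_0=2C_2$. For $\lambda\ge C_0$ we conclude that $D_{<T}\le Z\le C_0S_{<T}$.
\end{proof}

\subsection*{Proofs of the regret bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $p_0=C_0/(1+C_0)$ and $c=1/(4C_0)$. The bound is trivial if $\Reg_N(\phi)>1$ or $N<16$. Otherwise take $T$ as in \eqref{eq:horizon}. Since $\lambda\ge C_0$, Lemma~\ref{lem:identity} and Proposition~\ref{prop:key} give
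\[
M_{<T}\ge\frac32qN+\frac{D_{<T}}{2C_0}-\frac32W_T .
\]
Also $D_{<\infty}\le D_{<T}+W_T$. The lower bound follows from \eqref{eq:horizon}, as $p\ge1/2$. The matching upper bound is in Lemma~\ref{lem:limit}, and for stopped Exponential Cliques it is \cite[Proposition 4]{JKKL}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $\Reg_N(\phi)\le1$. Take $T$ as in \eqref{eq:horizon}, so that $\Phi_T$ and $U_T$ are $o(N)$.

By Lemma~\ref{lem:switch}, the expected number of hidden or fresh workers with a high partner in round $t$ is $(1+1/\lambda)(U_t-U_{t+1})$. This is at most $pN$, so $U_t\ge pN(1-tp)$. The trapezoid rule for the convex function $t\mapsto(1-tp)^+$ then gives $\sum_{t=1}^TU_t\ge qN/2$ once $T\ge1/p$. Counting the mixed matches of hidden workers and the first contacts of known workers, we obtain
\[
M_{<T}\ge\tfrac12qN+D_{<T}/\lambda .
\]
Lemma~\ref{lem:identity} gives $2M_{<T}\ge3qN-D_{<T}/\lambda-o(N)$. Adding the two bounds gives $M_{<T}\ge\frac76qN-o(N)$, which proves the first claim.

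For the second claim, let $H_t$ be the expected number of workers identified by a hidden partner in round $t$. Since $H_{<T}+D_{<T}+U_T=pN$, Lemma~\ref{lem:identity} gives
\[
M_{<T}\ge qN+\frac{H_0}{2\lambda}+\Big(S_1+\frac{H_1}{2\lambda}\Big)-o(N).
\]
Here $H_0/(2\lambda)=pqN/2$. Given the outcomes of round 0, the failed pairs are independent, and each of their workers is high with probability $a=p/(1+p)$. The expected contribution of a failed pair to $S_1+H_1/(2\lambda)$ depends on its partners in round 1. It is
\begin{itemize}[leftmargin=*]
\item $a^2/\lambda$ if both partners come from other failed pairs;
\item $a^2/(2\lambda)+a^2$ if exactly one partner is a known high worker;
\item $a$ if both partners are known high workers;
\item $2a$ if the pair is repeated.
\end{itemize}
For $p\ge1/3$ we have $\lambda\ge1/2$, and all four values are at least $a^2/\lambda$. There are $(1-p^2)N/2$ failed pairs in expectation. Therefore
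\[
\frac{M_{<T}}N\ge q+\frac{pq}2+\frac{pq^2}{2(1+p)}-o(1)=\frac{q(1+2p)}{1+p}-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Run Test and Rejoin on $n$ workers for $4^L$ rounds, with $L$ fixed. Set unpaired groups aside as in the proof of Lemma~\ref{lem:limit}. Match the unused workers of known type by type, with at most one mixed pair per round. As in that proof, the matches other than those in items 1 and 2 of the policy contribute $O_L(1)$ to $S_{<4^L}$ and nothing to $D_{<4^L}$.

Consider one unit, and put $a=p/(1+p)$. In expectation, known workers identify $2a$ of its workers in round 1. In round 2 they identify one more exactly when $u_1,v_2$ are both high or $u_2,v_1$ are both high, which has probability $2a^2$.

No match of the unit in round 1 is wasted. A tie occurs in $\{u_1,u_2\}$ exactly when this pair has a high worker and $v_2$ is high. This has probability $2a^2$, and the same holds for $\{v_1,v_2\}$. So the unit contributes $2a^2$ to $S_1$. The worker tested in round 2 is hidden or fresh, so that test is not a fault.

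Since $1/\lambda=(1-2a)/a$, the contribution of the unit to $D_{<4^L}/(2\lambda)-S_{<4^L}$ is
\[
\frac{a+a^2}\lambda-2a^2=1-a-4a^2=\frac{1+p-4p^2}{(1+p)^2}.
\]
The expected number of units is $\frac n4\min\{2p^2,1-p^2\}+o(n)$. Substitute into Lemma~\ref{lem:identity}, drop the term $-\Phi_{4^L}\le0$, and apply Lemma~\ref{lem:limit}. Letting $n\to\infty$ and then $L\to\infty$ gives the bound. Finally, $1+p-4p^2>0$ for $0<p<(1+\sqrt{17})/8$.
\end{proof}

\end{document}
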